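# Regret versus Redundancy in Exponential Families of Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**—Grünwald and Harremoës proved that a 1-dimensional exponential family has finite minimax regret exactly when it has finite minimax redundancy. We show that the two quantities in fact differ by at most one nat, at every sample size, and that this constant is optimal. We then determine what remains true in dimension $d$ for a convex set of canonical parameters. For a polyhedron, redundancy $R$ implies regret at most $\lceil d/2\rceil R+O(\log(R+2))$, uniformly in the base measure, and the factor $\lceil d/2\rceil$ is optimal. For any other sum of a polytope and a closed convex cone, the two quantities are finite together, but no uniform bound exists. Every remaining closed convex set is the canonical parameter space of a family with finite redundancy and infinite regret. In particular, such families exist in dimension two, as Grünwald and Harremoës conjectured. Finally, we characterize finiteness of each quantity for arbitrary parameter sets.

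## I. PRELIMINARIES

### A. The problem and earlier work

There are two standard prices for coding with an unknown parameter. The minimax redundancy $R$ measures the excess code length on average, and equals the capacity of the channel from parameter to data [2]. The minimax regret measures it on the worst outcome, and equals $\log S$, where $S$ is the Shtarkov integral [3]. The normalized maximum likelihood distribution used in MDL inference [4] exists only if $S<\infty$. One always has $R\le\log S$. Our subject is the reverse inequality.

The main theorem of Grünwald and Harremoës [1, Thm. 1] says that $R<\infty$ implies $S<\infty$ for left-truncated 1-dimensional exponential families, and gives a test for finiteness. It gives no bound on $S$. In higher dimensions they obtain the same implication for full families with bounded support [1, Thm. 16]. They also give a 3-dimensional counterexample and conjecture that a 2-dimensional one exists.

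The classical quantitative comparison is asymptotic. For a fixed family on a suitable compact set of interior parameters, $\log S-R$ tends to $d/2$ as the sample size grows [5], [6]. Harremoës [7] continued [1] in the direction of conditional Jeffreys integrals. Mourtada [8] determined both quantities up to constant factors for subsets of the Gaussian location family. Outside exponential families, Boucheron, Garivier and Gassiat [9] showed that the two quantities are finite together for envelope classes, but not for general classes; see also [10].

Here we allow every base measure and every dimension, and assume neither steepness nor compactness. The relation between regret and redundancy then depends on the shape of the parameter set.

### B. Definitions

Logarithms are natural. For a nonzero $\sigma$-finite Borel measure $Q$ on $\mathbb R^d$, put
$$Z(\beta)=\int e^{\beta\cdot x}\,dQ(x),\qquad \Lambda=\log Z,\qquad \Gamma^{\rm can}=\{Z<\infty\}.$$
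By Fatou's lemma, $\Lambda$ is lower semicontinuous. For $\beta\in\Gamma^{\rm can}$, the distribution $P_\beta$ has $Q$-density $p_\beta(x)=e^{\beta\cdot x-\Lambda(\beta)}$. For a nonempty $\Gamma\subseteq\Gamma^{\rm can}$,
$$S=S(\Gamma)=\int\sup_{\beta\in\Gamma}p_\beta\,dQ,\qquad R=\inf_M\sup_{\beta\in\Gamma}D(P_\beta\|M),$$
where $M$ ranges over probability measures. The graph of $\Lambda$ over $\Gamma$ is separable, so $S$ is the supremum of $S(T)$ over finite $T\subseteq\Gamma$.

Observing $n$ independent outcomes amounts to replacing $Q$ by its $n$-fold convolution. A bound that is uniform in $Q$ therefore holds at all sample sizes. The best such bound is
$$\Phi_\Gamma(r)=\sup\{\log S:\ Q\text{ satisfies }\Gamma\subseteq\Gamma^{\rm can}\text{ and }R\le r\}.$$

We call a set *finitely cornered* if it equals $\operatorname{conv}V+C$, with $V$ finite and nonempty and $C$ a closed convex cone. Nonempty polyhedra and circular cones are finitely cornered. A disc is not.

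Whenever $R<r<\infty$, we let $M$ be a distribution with $D(P_\beta\|M)\le r$ on $\Gamma$. After discarding its singular part and normalizing, $M$ has a positive $Q$-density $m$. Write $L_\beta=\log(p_\beta/m)$. Since $p\log(m/p)\le m/e$,
$$E_\beta L_\beta^+\le r+\tfrac12\qquad(\beta\in\Gamma).\tag{1}$$

In examples we specify $Q$ by writing $Z$ as a sum of exponentials of affine functions. The term $e^{\beta\cdot x+b}$ stands for an atom of mass $e^b$ at $x$. We treat different terms as different outcomes. By sufficiency, merging terms with the same $x$ changes neither $R$ nor $S$.

### C. Tools from geometry

Half-spaces are closed, and the whole space counts as one. There is an absolute constant $c_0\ge1$ for which the following hold, for every probability measure $\nu$ on $\mathbb R^s$ and every $0<\varepsilon\le1/2$.

**(G1) Nets** [11]. If $n\ge c_0s\,\varepsilon^{-1}\log\varepsilon^{-1}$, then with probability at least $3/4$, a sample of $n$ independent points from $\nu$ meets every half-space of measure at least $\varepsilon$.

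**(G2) Covers** [12]. Every family of half-spaces has a subfamily of size at most $\varepsilon^{-c_0s}$ such that each member $H$ of the family satisfies $\nu(H\triangle H')<\varepsilon$ for some $H'$ in the subfamily.

**(G3) Centerpoints** [13]. There is a point $y$ such that every half-space containing $y$ has measure at least $1/(s+1)$.

Throughout, $\kappa=\lceil d/2\rceil=\lfloor(d+1)/2\rfloor$.

**(G4) Upper bound theorem** [14]. An $s$-dimensional polytope with at most $N$ facets has at most $2\sum_{i\le s/2}\binom Ni$ vertices. Hence a nonempty polyhedron in $\mathbb R^{d+1}$ defined by $N\ge\kappa$ inequalities equals $\operatorname{conv}V+C$ with $|V|\le2(e(N+1)/\kappa)^\kappa$. To see this, factor out the lineality space and make the polyhedron bounded by one more inequality that keeps all its vertices.

## II. HOW FAR CAN REGRET EXCEED REDUNDANCY?

**Theorem 1:** Let $\Gamma\subseteq\mathbb R^d$ be nonempty and convex with closure $K$, and let $Q$ range over the measures with $\Gamma\subseteq\Gamma^{\rm can}$.

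1) If $d=1$, then $S+1\le e^{R+1}$. In particular,
$$R\le\log S\le R+1.$$
The last inequality does not hold for all 1-dimensional families with any constant smaller than 1.

2) If $K$ is an intersection of $k\ge0$ half-spaces, then
$$\log S\le\lceil d/2\rceil\log(e^R+k)+c\,d\log(R+2),\tag{2}$$
where $c$ is an absolute constant. If $K$ also has interior points, then $\Phi_\Gamma(r)=\lceil d/2\rceil r+O(\log r)$ as $r\to\infty$.

3) If $K$ is finitely cornered but not a polyhedron, then $R<\infty$ if and only if $S<\infty$. However, $\Phi_\Gamma(r)=\infty$ for all $r\ge3+\log(4d+2)$.

4) If $K$ is not finitely cornered, then there is a $Q$ with $\Gamma^{\rm can}=K$, $R<3$ and $S=\infty$.

We prove parts 1 and 2 in this section, and parts 3 and 4 in Section III. In proving upper bounds on $S$ we may assume $R<\infty$.

### A. One dimension

The proof applies Jensen's inequality with weights that sum to one, in the spirit of Pólya's proof of Carleman's inequality [15]. It does not use convexity of $\Gamma$.

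*Proof of the bound in part 1:* Fix $r>R$ and $T=\{\beta_1<\dots<\beta_N\}\subseteq\Gamma$. Write $P_i$ and $p_i$ for the corresponding distributions and densities, and put $\Delta_i=\int(p_{i+1}-p_i)^+dQ$. From $\max_ip_i\le p_1+\sum_{i<N}(p_{i+1}-p_i)^+$ we get
$$S(T)\le1+\sum_{i=1}^{N-1}\Delta_i.\tag{3}$$

Adjoin to $X$ an independent uniform variable $U$ on $[0,1]$, and let
$$F_i(x,u)=P_i(X<x)+uP_i(X=x).$$
Under $P_i$, the variable $F_i(X,U)$ is uniform. Let $\xi_i$ be the quantile function of $P_i$, and for $i<N$ define
$$\psi_i(v)=\int_0^v\Big(1-\frac{p_{i+1}}{p_i}(\xi_i(w))\Big)\,dw.$$
Apart from endpoints, $\xi_i(w)<x$ exactly when $w<F_i(x,0)$, and $\xi_i(w)=x$ exactly when $F_i(x,0)<w<F_i(x,1)$. Therefore
$$\psi_i(F_i)=F_i-F_{i+1}.$$

The ratio $p_{i+1}/p_i$ is increasing, so $\psi_i$ is concave. It vanishes at 0 and 1, and its maximum is $\int(p_i-p_{i+1})^+dQ=\Delta_i$. Its graph thus lies above a triangle with base $[0,1]$ and height $\Delta_i$. Since $\int_0^1\log v\,dv=-1$, this gives
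$$\int_0^1\log\psi_i(v)\,dv\ge\log\Delta_i-1.$$

Consider the functions
$$g_0=1-F_1,\qquad g_i=F_i-F_{i+1}\ \ (1\le i<N),\qquad g_N=F_N.$$
They are nonnegative and sum to one. With the conventions $P_0=P_1$ and $\Delta_0=\Delta_N=1$, we have $E_{P_i}\log g_i\ge\log\Delta_i-1$ for $0\le i\le N$. Jensen's inequality yields
$$E_Mg_i=E_{P_i}\frac{g_im}{p_i}\ge\exp\big(E_{P_i}\log g_i-D(P_i\|M)\big)\ge\Delta_ie^{-1-r}.$$
Summing and using (3) gives $1\ge e^{-1-r}(S(T)+1)$. Take the supremum over $T$ and let $r\downarrow R$. ∎

*Example 2 (One nat is optimal):* Let $dQ=x^{a-1}dx$ on $(0,\infty)$, with $a>0$, and let $\Gamma=[-e^\ell,-1]$. Under $P_\beta$, the variable $\log X$ is distributed as $Y-\log|\beta|$, where $Y$ has density $\varphi(y)\propto\exp(ay-e^y)$. Thus $S\ge\ell\max\varphi$.

Coding $\log X$ with the density proportional to $\exp(-\operatorname{dist}(y,[-\ell,0])/\sqrt\ell)$ gives
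$$R\le E\log\varphi(Y)+\log(\ell+2\sqrt\ell)+E|Y|/\sqrt\ell.$$
Since $Ee^Y=a$ and $\varphi$ is maximal at $\log a$,
$$\liminf_{\ell\to\infty}(\log S-R)\ge\log\max\varphi-E\log\varphi(Y)=a(\log a-EY).$$
Here $EY$ is the digamma function at $a$, which is $-1/a+O(1)$ as $a\downarrow0$. The right side therefore tends to 1. This completes part 1.

### B. Polyhedra

We shall bound $\Lambda$ from above by a random piecewise affine function and count the vertices of its epigraph. The next lemma turns such a count into a bound on an integral.

**Lemma 3:** Let $E=\operatorname{conv}V+C\subseteq\mathbb R^{d+1}$ be finitely cornered, and suppose that $\Lambda(\beta)\le t$ for all $(\beta,t)\in E$. Then
$$\int\sup_{(\beta,t)\in E}e^{\beta\cdot x-t}\,dQ(x)\le|V|.$$

*Proof:* For $(\beta,t)\in V$ and $(u,s)\in C$, we have $\int e^{\beta\cdot x-t}e^{\lambda(u\cdot x-s)}dQ\le1$ for all $\lambda\ge0$. This forces $u\cdot x\le s$ almost everywhere. Using a countable dense subset of $C$, we obtain one null set that works for all of $C$. Outside it, the integrand in the lemma is at most $\sum_{(\beta,t)\in V}e^{\beta\cdot x-t}$. Each summand has integral at most one. ∎

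The randomization is a form of rejection sampling from $M$. Similar devices are used in channel simulation [16]. Given $\tau>0$, let $X\sim M$, let $U$ be independent and uniform on $(0,1)$, and put $W=\log(\tau Um(X))$. Let $\nu_\tau$ be the law of $(X,W)$. For $A>0$,
$$\Pr\big(\beta\cdot X-W\ge\Lambda(\beta)+\log A\big)=\int\min\Big(m,\frac{p_\beta}{A\tau}\Big)dQ\le\frac1{A\tau}.\tag{4}$$
Taking $A=1$ in the equality shows that the half-space $H_\beta=\{(x,w):\beta\cdot x-w\ge\Lambda(\beta)\}$ satisfies
$$\tau\,\nu_\tau(H_\beta)\ge P_\beta(L_\beta\le\log\tau).\tag{5}$$

*Proof of (2):* Fix $r>R$ and put $\tau=e^{r+1}$. By (1) and Markov's inequality, $P_\beta(L_\beta\le r+1)\ge1/(2(r+1))$. Hence (5) gives
$$\nu_\tau(H_\beta)\ge\varepsilon:=\frac1{2(r+1)\tau}\qquad(\beta\in\Gamma).$$
Note that $\log\varepsilon^{-1}\le2(r+1)$. Put
$$n=\lceil4c_0(d+1)(r+1)^2\tau\rceil,\qquad A=4n/\tau.$$
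Draw $n$ independent points $(X_i,W_i)$ from $\nu_\tau$, and let
$$f(\beta)=\max_{i\le n}(\beta\cdot X_i-W_i).$$
By (G1), the event $\mathcal N$ that $f\ge\Lambda$ on all of $\Gamma$ has probability at least $3/4$. Call $\beta\in\Gamma$ *good* if $f(\beta)\le\Lambda(\beta)+\log A$. By (4) and a union bound, each fixed $\beta$ is good with probability at least $3/4$.

Fix a finite $T\subseteq\Gamma$. Partition $\mathbb R^d$ into Borel sets $B_\beta$, $\beta\in T$, such that $p_\beta=\max_{\gamma\in T}p_\gamma$ on $B_\beta$. Then $S(T)=\sum_{\beta\in T}P_\beta(B_\beta)$. For each $\beta\in T$, the probability that $\mathcal N$ occurs and $\beta$ is good is at least $1/2$. By averaging, there is a sample in $\mathcal N$ for which
$$\tfrac12S(T)\le\sum_{\beta\in T\text{ good}}P_\beta(B_\beta)\le A\int\sup_{\beta\in K}e^{\beta\cdot x-f(\beta)}\,dQ(x).$$

For this sample, lower semicontinuity gives $\Lambda\le f$ on $K$. The set $\{(\beta,t):\beta\in K,\ t\ge f(\beta)\}$ is a polyhedron in $\mathbb R^{d+1}$ defined by $n+k$ inequalities. Lemma 3 and (G4) give
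$$S(T)\le4A\Big(\frac{e(n+k+1)}{\kappa}\Big)^\kappa.$$
For an absolute constant $c_1$, we have $A\le c_1d(r+1)^2$ and $e(n+k+1)/\kappa\le c_1(r+1)^2(e^r+k)$. Take logarithms, take the supremum over $T$, and let $r\downarrow R$. ∎

### C. Sharpness

The matching example comes from cyclic polytopes [17], which are extremal in the upper bound theorem.

*Proof of the lower bound on $\Phi_\Gamma$ in part 2:* For large $N$, define
$$a_i(\beta)=\sum_{j=1}^d\beta_ji^j-i^{d+1}\quad(1\le i\le N),\qquad f=\max_ia_i.$$
Form a set $I$ from $\kappa$ distinct pairs $\{i,i+1\}$ with $i$ even and $2\le i<N$, adding the element 1 if $d$ is even. Then $|I|=d+1$. The number of such sets is $N'=\binom{\lfloor(N-1)/2\rfloor}{\kappa}\le N^\kappa$.

Define $\beta^I\in\mathbb R^d$ and $t_I\in\mathbb R$ by
$$\prod_{i\in I}(z-i)=z^{d+1}-\sum_{j=1}^d\beta^I_jz^j+t_I.$$
At $z=i$ this polynomial equals $t_I-a_i(\beta^I)$. It is zero on $I$ and positive on the rest of $\{1,\dots,N\}$. So the maximum $f(\beta^I)$ is attained exactly by the indices in $I$. In particular, the points $\beta^I$ are distinct.

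Let $b_I$ be the average of the $a_i$ with $i\in I$. Their gradients are affinely independent by the Vandermonde determinant, so the gradient of $b_I$ is interior to their convex hull. Hence $f(\beta)-b_I(\beta)\ge\eta|\beta-\beta^I|$ for some $\eta>0$ and all $I$ and $\beta$. Put $\varepsilon=1/\log N$ and
$$Z=\sum_ie^{\lambda a_i}+\varepsilon\sum_Ie^{\lambda b_I}.$$

The second group of outcomes has total $P_\beta$-probability at most $\varepsilon\sum_Ie^{-\lambda\eta|\beta-\beta^I|}$. For large $\lambda$ this is at most $2\varepsilon$ throughout $\mathbb R^d$. Let $M$ spread mass $1/2$ uniformly over each group. Then
$$D(P_\beta\|M)\le\log(2N)+2\varepsilon\log N'\le\log(2N)+2\kappa\qquad(\beta\in\mathbb R^d).$$

At $\beta^I$, the probability of outcome $I$ tends to $\varepsilon/(d+1+\varepsilon)$ as $\lambda\to\infty$. After translating and rescaling the parameter, all the $\beta^I$ lie in $\Gamma$. Hence $S\ge N'\varepsilon/(d+2)$ for large $\lambda$. Choosing $N=\lfloor e^{r-2\kappa}/2\rfloor$ gives
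$$\Phi_\Gamma(r)\ge\kappa r-\log r-O(1).$$
Together with (2), this proves part 2. ∎

For $d=2$ the leading factor is still 1, but the logarithmic term in (2) cannot be dropped. To show this we use terms that dominate $Z$ just outside a given polytope.

**Lemma 4:** Let $s_1,\dots,s_N$ be affine functions such that $B=\{s_1\ge0,\dots,s_N\ge0\}$ is nonempty and bounded, and put $w_\lambda=\sum_ie^{-\lambda s_i}$. Let $G\supseteq B$ be open, and let $\sigma$ be a finite sum of exponentials of affine functions. Then $\sigma\le w_\lambda$ outside $G$ for all large $\lambda$.

*Proof:* The function $\max_i(-s_i)$ is continuous and is positive outside $B$. It grows at least linearly at infinity because $B$ is bounded. Outside $G$ it is therefore at least $\eta(1+|\beta|)$ for some $\eta>0$, whereas $\log\sigma(\beta)\le O(1+|\beta|)$. ∎

*Example 5 (An unbounded gap in the plane):* We show that $\Phi_{\mathbb R^2}(r)\ge r+\log r-O(1)$. In Lemma 4, let $B$ be a convex $N$-gon whose $i$th side lies in $\{s_i=0\}$, with indices taken modulo $N$. Put $\ell=\lfloor\frac12\log N\rfloor$ and
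$$g_{ij}=\exp(-A^js_i-A^{\ell+1-j}s_{i+1})\quad(1\le j\le\ell),\qquad Z=1+w_\lambda+\sum_{i,j}g_{ij}.$$

Consider the point where $s_i=A^{-j}$ and $s_{i+1}=A^{j-\ell-1}$. It is interior to $B$ for large $A$. At this point $g_{ij}=e^{-2}$, while every other $g_{i'j'}$ tends to 0 as $A\to\infty$. Taking first $A$ and then $\lambda$ large makes $Z\le2$ at all these points. Thus $S\ge N\ell/(2e^2)$.

Let $G$ be the set where all $g_{ij}<2$. By Lemma 4 we may also arrange that $\ell\sum g_{ij}\le w_\lambda$ outside $G$. Let $M$ spread mass $1/3$ uniformly over each of the three groups of terms. With $\pi_0=1/Z$ and $\pi_{ij}=g_{ij}/Z$,
$$D(P_\beta\|M)\le\log(3N)-\pi_0\log N+\sum_{i,j}\pi_{ij}\log(\ell\pi_{ij}).$$
Outside $G$ the last sum is nonpositive. On $G$ we have $\log(\ell\pi_{ij})\le\ell\pi_{ij}\le2\ell\pi_0\le\pi_0\log N$. Hence $R\le\log(3N)$, and $N=\lfloor e^r/3\rfloor$ gives the claim.

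## III. WHEN ARE THEY FINITE TOGETHER?

### A. The $\beta$-condition and the $\mu$-condition

The convex core $cc(Q)$ of Csiszár and Matúš [18] consists of the points that belong to every convex Borel set with $Q$-null complement. We write $h_\Pi(\beta)=\max_{y\in\Pi}\beta\cdot y$ for a nonempty polytope $\Pi$, and $C^\circ=\{x:u\cdot x\le0\text{ for all }u\in C\}$ for a cone $C$. The Hellinger affinity is
$$\rho(\beta,\gamma)=\int\sqrt{p_\beta p_\gamma}\,dQ=\frac{Z((\beta+\gamma)/2)}{\sqrt{Z(\beta)Z(\gamma)}}.$$

**Theorem 6:** Suppose that the closure $K=\operatorname{conv}V+C$ of $\Gamma$ is finitely cornered, and fix $\beta_0\in\Gamma$. The following are equivalent.

1) $S<\infty$.
2) $R<\infty$.
3) $\inf_{\beta\in\Gamma}\rho(\beta,\beta_0)>0$.
4) Both of these conditions hold:
   - ($\beta$) $V\subseteq\Gamma^{\rm can}$;
   - ($\mu$) $Q$ is concentrated on $\Pi+C^\circ$ for some polytope $\Pi\subseteq cc(Q)$.
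5) $V\subseteq\Gamma^{\rm can}$, and $\sup_{\beta\in\Gamma}p_\beta\le A\sum_{v\in V}p_v$ almost everywhere for some constant $A$.

Both $D(P_\beta\|P_{\beta_0})$ and $D(P_{\beta_0}\|P_\beta)$ are at least $-2\log\rho(\beta,\beta_0)$. So statement 3 covers both alternatives of the divergence test in [1, Thm. 1]. For a left-truncated interval, ($\mu$) is automatic if the interval is bounded, and ($\beta$) is automatic if it is not. This corresponds to the two cases of [1]. In higher dimensions both conditions can be restrictive at once.

The proof rests on a lemma that holds for every parameter set.

**Lemma 7:** Let $\beta_0\in\Gamma\subseteq\Gamma^{\rm can}$.

a) For every polytope $\Pi\subseteq cc(Q)$, the function $\Lambda-h_\Pi$ is bounded below on $\mathbb R^d$.

b) If $R<\infty$, then $\inf_\Gamma\rho(\cdot,\beta_0)>0$.

c) If $\inf_\Gamma\rho(\cdot,\beta_0)>0$, then there is a polytope $\Pi\subseteq cc(Q)$ such that $\Lambda-h_\Pi$ is bounded above on the closure of $\Gamma$.

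*Proof:* Write $P=P_{\beta_0}$ and $p=p_{\beta_0}$. The *depth* of $y$ is the infimum of $P(H)$ over half-spaces $H\ni y$. We first check that $cc(Q)$ is the set of points of positive depth.

If a convex Borel set of full measure misses $y$, then so does the convex hull of each of its compact subsets. Strict separation and inner regularity show that $y$ has depth zero. Conversely, suppose that $y\in H_j$ and $P(H_j)\le2^{-j}$ for all $j$. Then $\bigcup_n\bigcap_{j\ge n}H_j^c$ is convex, has full measure and misses $y$.

a) If $y$ has depth $\eta>0$, then
$$\Lambda(\beta)-\Lambda(\beta_0)=\log E_Pe^{(\beta-\beta_0)\cdot X}\ge(\beta-\beta_0)\cdot y+\log\eta.$$
Apply this to each vertex of $\Pi$.

b) Fix $r>R$. Jensen's inequality gives $\int\sqrt{p_\beta m}\,dQ\ge e^{-r/2}$. Choose $t>0$ with $M(m>tp)\le e^{-r}/4$. Split the integral according to whether $m>tp$, and apply Cauchy–Schwarz where it is. This gives $e^{-r/2}\le\sqrt t\,\rho(\beta,\beta_0)+e^{-r/2}/2$.

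c) Let $2\sqrt\delta$ be the infimum, and consider the half-spaces $G_\beta=\{p_\beta\ge\delta p\}$ for $\beta\in\Gamma$. Cauchy–Schwarz gives $\rho(\beta,\beta_0)\le\sqrt{P(G_\beta)}+\sqrt\delta$, so $P(G_\beta)\ge\delta$.

By (G2), choose finitely many of these half-spaces, $G^1,\dots,G^N$, such that each $\beta\in\Gamma$ has an index $j$ with $P(G^j\setminus G_\beta)<\delta/(d+1)$. Let $y_j$ be a centerpoint of $P(\cdot\mid G^j)$, as in (G3). Every half-space containing $y_j$ meets $G^j$ in $P$-measure at least $\delta/(d+1)$. In particular, $y_j\in cc(Q)$.

Moreover, $y_j\in G_\beta$ when $j$ is the index chosen for $\beta$. Otherwise some half-space containing $y_j$ would be disjoint from $G_\beta$, contradicting the choice of $j$. Membership in $G_\beta$ means that
$$\Lambda(\beta)\le\beta\cdot y_j-\log(\delta p(y_j)).$$
Take $\Pi=\operatorname{conv}\{y_1,\dots,y_N\}$. The bound extends to the closure of $\Gamma$ by lower semicontinuity. ∎

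*Proof of Theorem 6:* The implications $5\Rightarrow1\Rightarrow2$ are immediate, and $2\Rightarrow3$ is Lemma 7b.

Assume 3. By Lemma 7c, $\Lambda\le h_\Pi+O(1)$ on $K$, which gives ($\beta$). For $v\in V$ and $u\in C$, it also gives $\Lambda(v+\lambda u)\le\lambda h_\Pi(u)+O(1)$ as $\lambda\to\infty$. As in Lemma 3, almost every $x$ then satisfies $u\cdot x\le h_\Pi(u)$ for all $u\in C$. These inequalities describe the closed convex set $\Pi+C^\circ$, whose support function is $h_\Pi$ on $C$ and infinite elsewhere. This proves ($\mu$).

Assume 4, and write $\beta\in\Gamma$ as $w+u$ with $w\in\operatorname{conv}V$ and $u\in C$. By Lemma 7a and boundedness of $V$, we have $\Lambda(\beta)\ge h_\Pi(u)-A'$ with $A'$ independent of $\beta$. For $x\in\Pi+C^\circ$, we have $\beta\cdot x\le\max_{v\in V}v\cdot x+h_\Pi(u)$. Therefore $p_\beta(x)\le e^{A'}\sum_{v\in V}Z(v)p_v(x)$, which is 5. ∎

For regular families this removes the bounded-support hypothesis from [1, Thm. 16].

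**Corollary 8:** Suppose that $\Gamma=\Gamma^{\rm can}$ is open. Then $R<\infty$ and $S<\infty$ are each equivalent to $Q$ being concentrated on a polytope with an atom at every vertex.

*Proof:* If $R<\infty$, Lemma 7 shows that $\Gamma^{\rm can}$ is also closed, so it equals $\mathbb R^d$. Bounded support likewise gives $\Gamma^{\rm can}=\mathbb R^d$. Apply Theorem 6 with $V=\{0\}$ and $C^\circ=\{0\}$. A vertex of a polytope carrying $Q$ has positive depth exactly when it is an atom. ∎

### B. Counterexamples

**Lemma 9:** If a nonempty closed convex set $K$ is not finitely cornered, then there are affine functions $a_1,a_2,\dots$ with $\max_Ka_n=0$ for each $n$ and $\sum_ne^{a_n}\le2$ on $K$.

*Proof:* After factoring out the lineality space, we may assume that $K$ contains no line. Then $K$ is the sum of its recession cone and the convex hull of its extreme points [19, Thm. 18.5]. So it has infinitely many extreme points. The exposed points are dense among these [19, Thm. 18.6], so they too are infinite in number. We can therefore choose exposed points $\beta_n$ that are centers of pairwise disjoint open balls $B_n$.

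Let $b_n$ be affine, zero at $\beta_n$ and negative on the rest of $K$. By compactness, $b_n\le-\eta_n<0$ on $K\cap\partial B_n$ for some $\eta_n$. By convexity, the same bound holds on $K\setminus B_n$. Take for $a_n$ a positive multiple of $b_n$ with $e^{a_n}\le2^{-n}$ on $K\setminus B_n$. Since each point lies in at most one ball, the sum is at most 2. ∎

The lemma lets us imitate, inside an exponential family, the class $\{(1-\varepsilon_n)\delta_0+\varepsilon_n\delta_n\}$ that separates redundancy from regret in [9, Prop. 6].

*Proof of Theorem 1, part 4:* Take $a_n$ from Lemma 9. Write $K=\bigcap_n\{b_n\le0\}$, where the $b_n$ are affine and each is repeated infinitely often in the sequence. Put
$$Z=1+\sum_nn^{-1}e^{a_n}+\sum_nn^{-2}e^{nb_n}.$$
On $K$ we have $1\le Z<5$. Outside $K$ the terms of the last series are unbounded. Thus $\Gamma^{\rm can}=K$. Since $\sup_\Gamma a_n=0$, we get $S\ge\sum_n1/(5n)=\infty$.

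Give the constant term weight $1/3$, and give the $n$th term of each series weight $1/(6n^2)$. These weights sum to less than one. The ratio of probability to weight is at most $6n$ for the $n$th term of the first series, and at most 6 for all other terms. Hence
$$R\le\log6+\sup_K\sum_ne^{a_n}\frac{\log n}{n}\le\log6+\frac2e<3.\qquad∎$$

*Proof of Theorem 1, part 3:* The equivalence is contained in Theorem 6. For the second claim, write $K=\operatorname{conv}V+C$, and take a cube $B$ with $V$ in its interior.

We claim that $K\cap B$ is not a polytope. If it were, each cone $\{v+t(\beta-v):\beta\in K,\ t\ge0\}$ with $v\in V$ would be a polyhedron. A linear function that is bounded above on $K$ attains its maximum in $V$. By separation, $K$ is the intersection of these finitely many cones. So $K$ would be a polyhedron, contrary to assumption.

Apply Lemma 9 to $K\cap B$. For $N\ge3$, put $\sigma=\sum_{n\le N}e^{a_n}$ and $\varepsilon=1/\log N$. The complement $G$ of $K\cap\{\sigma\ge3\}$ is open and contains $B$. By Lemma 4, choose $w_\lambda$, with $2d$ terms, so that $\sigma\le w_\lambda$ outside $G$. Set
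$$Z=1+w_\lambda+\varepsilon\sigma.$$

For $\beta\in K$, the last $N$ outcomes have total probability at most $3\varepsilon$. Spreading mass $1/2$ uniformly over them, and $1/2$ over the other $2d+1$ outcomes, gives
$$R\le\log(4d+2)+3\varepsilon\log N=\log(4d+2)+3.$$
On $K\cap B$ we have $Z\le2d+3$. The probabilities are continuous in $\beta$, so their suprema over $\Gamma$ and $K$ agree. Hence $S\ge N\varepsilon/(2d+3)$, which tends to infinity with $N$. ∎

Part 4, applied to a disc, proves the conjecture in [1, Sec. IV]. One can also adapt the 3-dimensional density given there.

*Example 10 (A planar density):* Let $Q$ have Lebesgue density $|x|^{-7/4}e^{-|x|}$ on $\mathbb R^2$. Uniformly for $|\beta|\le1$, the average of $e^{\beta\cdot x-|x|}$ over the circle $|x|=t$ is $O((1+t)^{-1/2})$. It follows that $\Gamma^{\rm can}$ is the closed unit disc, and that $Z$ is bounded above and away from zero there.

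For the full family, choosing $\beta=x/|x|$ shows that $S$ is at least a constant times $\int_0^\infty t^{-3/4}dt=\infty$. Now let $M$ have Lebesgue density proportional to $|x|^{-7/4}(1+|x|)^{-1}$. Then $L_\beta\le\log(1+|x|)+O(1)$. Since $\int_0^\infty t^{-3/4}(1+t)^{-1/2}\log(1+t)\,dt$ converges, $R<\infty$.

## IV. ARBITRARY PARAMETER SETS

Beyond finitely cornered sets, regret and redundancy need separate tests. The following theorem gives both. It does not assume convexity, so it includes curved families. The second test is modeled on generic chaining [20]. Earlier bounds on redundancy in terms of Hellinger covering numbers appear in [10].

**Theorem 11:** Let $\Gamma\subseteq\Gamma^{\rm can}$ be any nonempty set.

1) $S<\infty$ if and only if there is a polytope $\Pi\subseteq cc(Q)$ with
$$\int\exp\Big(\sup_{\beta\in\Gamma}\big(\beta\cdot x-h_\Pi(\beta)\big)\Big)dQ(x)<\infty.$$

2) $R<\infty$ if and only if there are nonempty finite sets $T_1,T_2,\ldots\subseteq\Gamma$ with $\log|T_n|=O(n)$ and
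$$\sup_{\beta\in\Gamma}\sum_{n\ge1}\min_{\gamma\in T_n}\big(1-\rho(\beta,\gamma)\big)<\infty.$$

*Proof:* In part 1, sufficiency follows from Lemma 7a. Necessity follows from $R\le\log S$ and Lemma 7b and 7c.

For part 2, suppose first that $R<r<\infty$. Let $\tau=e^n$, and apply (G2) to the measure $\nu_\tau$ and the half-spaces $H_\beta$ of Section II-B, with $\varepsilon=e^{-2n}$. This gives $T_n\subseteq\Gamma$ with $\log|T_n|\le2c_0(d+1)n$, such that each $\beta\in\Gamma$ has some $\gamma\in T_n$ with $\nu_\tau(H_\beta\triangle H_\gamma)<e^{-2n}$. By (5),
$$\rho(\beta,\gamma)\ge\int\min(\tau m,p_\beta,p_\gamma)\,dQ=\tau\,\nu_\tau(H_\beta\cap H_\gamma)\ge P_\beta(L_\beta\le n)-e^{-n}.$$
By (1), the series in the theorem is at most $\sum_n\big(P_\beta(L_\beta>n)+e^{-n}\big)\le r+3/2$.

Conversely, given the sets $T_n$, choose $b$ with $2^n|T_n|\le e^{bn}$ for all $n$. Let $M$ have density
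$$m=\sum_{n\ge1}\frac1{2^n|T_n|}\sum_{\gamma\in T_n}p_\gamma,$$
and again put $L_\beta=\log(p_\beta/m)$. Where $L_\beta>bn+\log4$, every $\gamma\in T_n$ satisfies $p_\beta>4p_\gamma$, and hence $p_\beta\le4(\sqrt{p_\beta}-\sqrt{p_\gamma})^2$. This event therefore has $P_\beta$-probability at most $8(1-\rho(\beta,\gamma))$. Summing the tail probabilities gives
$$D(P_\beta\|M)\le\log4+b+8b\sum_{n\ge1}\min_{\gamma\in T_n}\big(1-\rho(\beta,\gamma)\big).\qquad∎$$

## V. DISCUSSION

Table I collects the results for convex parameter sets with interior points.

**TABLE I. Regret versus redundancy, by the shape of the parameter set**

| Closure of $\Gamma$ | Example | $R<\infty\Rightarrow S<\infty$ for all $Q$? | Largest regret when $R\le r$, for large $r$ |
|---|---|---|---|
| interval | half-line | yes | at most $r+1$ |
| polyhedron | $\mathbb R^d$, cube | yes | $\lceil d/2\rceil r+O(\log r)$ |
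| finitely cornered, not a polyhedron | circular cone in $\mathbb R^3$ | yes | finite for each $Q$, but unbounded |
| not finitely cornered | disc | no | infinite for some $Q$ |

The classical limit $\log S-R\to d/2$ might suggest that the gap is bounded in terms of the dimension alone. This is true for $d=1$. Already for $d=2$ it fails among full families with finite support, by Example 5. From $d=3$ on, such families can have arbitrarily large redundancy and a regret that is almost $\lceil d/2\rceil$ times as large.

We have not determined the second-order term of $\Phi_\Gamma$ in general. For $\Gamma=\mathbb R^2$ it has exact order $\log r$, by (2) and Example 5. For $d\ge3$ we do not know whether the logarithmic term in (2) is needed.

## REFERENCES

[1] P. Grünwald and P. Harremoës, "Finiteness of redundancy, regret, Shtarkov sums, and Jeffreys integrals in exponential families," in *Proc. IEEE ISIT*, 2009, pp. 714–718.

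[2] D. Haussler, "A general minimax result for relative entropy," *IEEE Trans. Inform. Theory*, vol. 43, pp. 1276–1280, 1997.

[3] Y. M. Shtarkov, "Universal sequential coding of single messages," *Probl. Inform. Transm.*, vol. 23, no. 3, 1987.

[4] P. Grünwald, *The Minimum Description Length Principle*. MIT Press, 2007.

[5] J. Rissanen, "Fisher information and stochastic complexity," *IEEE Trans. Inform. Theory*, vol. 42, pp. 40–47, 1996.

[6] B. Clarke and A. Barron, "Jeffreys' prior is asymptotically least favorable under entropy risk," *J. Statist. Plann. Inference*, vol. 41, pp. 37–60, 1994.

[7] P. Harremoës, "Extendable MDL," arXiv:1301.6465, 2013.

[8] J. Mourtada, "Universal coding, intrinsic volumes, and metric complexity," arXiv:2303.07279, 2023.

[9] S. Boucheron, A. Garivier, and E. Gassiat, "Coding on countably infinite alphabets," *IEEE Trans. Inform. Theory*, vol. 55, pp. 358–373, 2009. Numbering as in arXiv:0801.2456.

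[10] D. Haussler and M. Opper, "Mutual information, metric entropy and cumulative relative entropy risk," *Ann. Statist.*, vol. 25, pp. 2451–2492, 1997.

[11] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth, "Learnability and the Vapnik–Chervonenkis dimension," *J. ACM*, vol. 36, pp. 929–965, 1989.

[12] D. Haussler, "Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension," *J. Combin. Theory Ser. A*, vol. 69, pp. 217–232, 1995.

[13] R. Rado, "A theorem on general measure," *J. London Math. Soc.*, vol. 21, pp. 291–300, 1946.

[14] P. McMullen, "The maximum numbers of faces of a convex polytope," *Mathematika*, vol. 17, pp. 179–184, 1970.

[15] G. H. Hardy, J. E. Littlewood, and G. Pólya, *Inequalities*, 2nd ed. Cambridge University Press, 1952.

[16] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inform. Theory*, vol. 64, pp. 6967–6978, 2018.

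[17] D. Gale, "Neighborly and cyclic polytopes," in *Proc. Sympos. Pure Math.*, vol. 7, 1963, pp. 225–232.

[18] I. Csiszár and F. Matúš, "Convex cores of measures on $\mathbb R^d$," *Studia Sci. Math. Hungar.*, vol. 38, pp. 177–190, 2001.

[19] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.

[20] M. Talagrand, *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.
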